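# SHARP LOCAL COMPLEXITY ANALYSIS FOR REGULARIZED ANDERSON ACCELERATION AND A SEPARATION FROM NEWTON–KRYLOV METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Anderson acceleration with full memory, a diagonal regularization, and a safeguard against stagnation, started near a nonsingular fixed point of a smooth map in Hilbert space. If the Jacobian is compact or has spectral radius below one, we show that the nonlinear iteration converges and that its least squares residuals are exactly those of GMRES for a compact perturbation of the Jacobian on a larger space. Suppose that the singular values of the Jacobian are at most $\sigma_j\downarrow0$, and let $\nu(\varepsilon)$ be the least $n$ with $\sigma_1\cdots\sigma_n\le\varepsilon$. We prove that a deterministic method can always reach relative residual $\varepsilon$ with $(1+o(1))\nu(\varepsilon)$ evaluations if and only if $\nu(\sigma_n)=o(n)$, and that the Anderson iteration is then such a method. For $\sigma_j=e^{-\beta j}$ the optimal worst-case cost is $\nu+\Theta(\sqrt\nu)$ and the Anderson iteration attains it, while every deterministic Newton–Krylov method without subspace recycling needs at least $(\sqrt2-o(1))\nu$ evaluations. For certain faster decay the ratio of the two costs tends to infinity.

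**Key words.** nonlinear equations, Anderson acceleration, Newton–Krylov methods, superlinear convergence, complexity

**AMS subject classifications.** 65H10, 65J15, 65Y20

## 1. Introduction.

Anderson acceleration [1] solves

$$u=G(u) \tag{1.1}$$

by forming affine combinations of earlier values of $G$. The coefficients are chosen to make the same combination of the residuals $F(u)=G(u)-u$ small. When Jacobians cannot be stored, the main alternative is a Newton–Krylov method. In this paper we ask how many evaluations of $G$ are necessary, and whether either method gets by with that number.

Toth and Kelley [19] proved that Anderson acceleration is locally r-linearly convergent for smooth contractions, provided the coefficients stay bounded. Their rate is essentially that of fixed point iteration, but their experiments show much more. On the H-equation with $\omega=.5$ and $\omega=.99$, depth two needed 6 and 10 evaluations, where Newton-GMRES needed 12 and 18. The counts were the same in three norms, although for $\omega=.99$ the map is a contraction in none of them.

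Later work explains part of this. The one-step estimates of [7] contain a gain factor which is known only after the step is taken. Lerman and Zhang [11] determine when a fixed depth improves the contraction factor. For restarted variants, [4] proves accelerated local convergence, and [21] gives a GMRES bound up to an additive term which is quadratic in the error at the restart. The unmodified method with depth two or more can diverge on smooth contractions [11, 16].

Much more is known for linear problems. There the full-memory iteration is equivalent to GMRES unless it stagnates [15, 20]. For compact operators GMRES converges like the product of the singular values [12], and Krylov information is essentially optimal [13]. For nonlinear problems, Broyden-like methods converge superlinearly under compactness assumptions [9], and secant and Newton-like methods have been compared in fixed finite dimension [2]. Calef et al. [3] found Anderson acceleration faster than Newton–Krylov in transport computations, and noted that the latter discards its subspace at every outer step. We know of no proof that Anderson acceleration keeps the superlinear rate of GMRES on nonlinear problems, or that Newton–Krylov methods cannot.

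Toth and Kelley suggested controlling the coefficients directly in the optimization problem. We do this with a weight for each coefficient, and minimize

$$\Big\|\sum_{j=0}^k\alpha_jF_j\Big\|^2+\sum_{j=0}^k\alpha_j^2\|F_j\|^3\quad\text{subject to}\quad\sum_{j=0}^k\alpha_j=1, \tag{1.2}$$

where $F_j=F(u_j)$. This multiplies the $j$th diagonal entry of the Gram matrix of the residuals by $1+\|F_j\|$. Scaling the diagonal by a constant appears in [10], and Tikhonov regularization is analyzed in [17].

Let $G$ act in a real Hilbert space $X$, let $Z=X\oplus\ell^2$, and let $\delta_0,\delta_1,\dots$ be the unit vectors of $\ell^2$. Problem (1.2) asks for the point of least norm in an affine subspace of $Z$. Given $\tau\in(0,1)$, the iteration is as follows.

```
anderson_reg(u_0, G, τ)
  for k = 0, 1, ... do
    F_k = G(u_k) − u_k;  stop if F_k = 0
    z_k = (F_k, ‖F_k‖^{3/2} δ_k);  H_k = affine hull of z_0, ..., z_k
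    z̄_k = point of least norm in H_k;  d_k = ‖z̄_k‖
    if k = 0 or d_k² ≤ (1 − τ²) d_{k−1}² then  w_k = z̄_k
    else  w_k = z̄_{k−1} + τ d_{k−1} v_k
    Write w_k = Σ_j α_j^k z_j and set u_{k+1} = Σ_j α_j^k G(u_j)
  end for
```

Here $v_1,v_2,\dots$ is the Gram–Schmidt orthonormalization of $z_1-z_0,z_2-z_1,\dots$, with signs such that $\langle v_k,\bar z_{k-1}\rangle\le0$. The $z_j$ are linearly independent, so all of this is well defined. The second branch prevents stagnation and is similar in purpose to the Powell-type regularization in [22]. Storage and arithmetic grow as they do for GMRES. No constant of the problem enters the algorithm.

Let $\sigma_1\ge\sigma_2\ge\dots>0$ tend to zero. For $0<\varepsilon<1$ define

$$\nu(\varepsilon)=\min\{n:\sigma_1\cdots\sigma_n\le\varepsilon\}. \tag{1.3}$$

We consider problems for which the singular values of $G'(u^*)$ are bounded by the $\sigma_j$. The decisive condition is

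$$\nu(\sigma_n)=o(n)\quad\text{as }n\to\infty. \tag{1.4}$$

It holds for $\sigma_j=j^{-p}$ and $\sigma_j=e^{-\beta j^a}$ with any $p,\beta,a>0$, and so covers the usual bounds for integral operators. We prove three results. All are local and assume a Lipschitz continuous Jacobian, a nonsingular solution, and exact arithmetic.

1. If $G'(u^*)$ is compact or has spectral radius below one, the $\bar z_k$ are exactly the GMRES residuals of one linear problem (Theorem 2.3). We assume neither contractivity nor bounded coefficients.
2. Under (1.4) the iteration reaches relative residual $\varepsilon$ with $(1+o(1))\nu(\varepsilon)$ evaluations (Theorem 2.5). In the worst case over infinite-dimensional problems no deterministic method does better, and none does as well if (1.4) fails. For $\sigma_j=e^{-\beta j^a}$ and for $\sigma_j=j^{-p}$ with $p>1$, the second term of the cost also has the optimal order (Corollary 3.2).
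3. For $\sigma_j=e^{-\beta j^a}$, deterministic Newton–Krylov methods without recycling lose a factor greater than one in the worst case, for all forcing terms bounded away from one. For some faster decay they lose an unbounded factor (Theorem 3.3 and Corollary 3.4).

## 2. Convergence.

We write $e=u-u^*$ and $\mathcal B(\hat\rho)=\{u:\|e\|\le\hat\rho\}$. For an operator $T$, $s_j(T)$ is the distance from $T$ to the operators of rank less than $j$. These are the singular values when $T$ is a compact Hilbert space operator, and $s_{i+j-1}(S+T)\le s_i(S)+s_j(T)$. The operator $x\otimes y$ maps $z$ to $\langle y,z\rangle x$. We let $\mathcal P_n$ be the set of real polynomials of degree at most $n$ with $p(1)=1$.

ASSUMPTION 2.1.

- *$G(u^*)=u^*$, and $G'$ is Lipschitz continuous in $\mathcal B(\hat\rho)$ with constant $\gamma>0$.*
- *$M=G'(u^*)$ satisfies $\|M\|\le\kappa$ and $\|(I-M)^{-1}\|\le\kappa$, where $\kappa\ge2$.*
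- *$\hat\rho$ has been reduced so that $\gamma\hat\rho\le1/\kappa$.*

Let $\Delta(u)=G(u)-u^*-Me$. Then $F(u)=(M-I)e+\Delta(u)$ and $\|\Delta(u)\|\le\gamma\|e\|^2/2$. Hence, in $\mathcal B(\hat\rho)$,

$$\|e\|/(2\kappa)\le\|F(u)\|\le3\kappa\|e\|,\qquad\|\Delta(u)\|\le2\gamma\kappa^2\|F(u)\|^2. \tag{2.1}$$

ASSUMPTION 2.2. *At least one of the following holds.*

1. *$s_j(M)\le\sigma_j$ for all $j$, where $\sigma_j\downarrow0$.*
2. *There is a real polynomial $p$ with $p(1)=1$ and $|p|<1$ on the spectrum of $M$.*

The second alternative holds with $p(t)=t$ if the spectral radius of $M$ is less than one.

### 2.1. Linear problems.

Let $M_0=M\oplus0$ act on $Z$. The norm of the $n$th GMRES residual for $(I-T)x=z$, started from zero, is

$$g_n(T,z)=\min_{p\in\mathcal P_n}\|p(T)z\|.$$

The first part of the next lemma is due to Moret [12]. We include the short proof.

LEMMA 2.1. *If $I-T$ is invertible, then*

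$$g_n(T,z)\le\|z\|\prod_{j=1}^ns_j(T)\,s_j\big((I-T)^{-1}\big). \tag{2.2}$$

*Under Assumptions 2.1 and 2.2 there are $q\ge1$ and $\delta>0$ such that $\|T-M_0\|\le\delta$ implies*

$$\|(I-T)^{-1}\|\le2\kappa\quad\text{and}\quad g_q(T,z)\le\|z\|/2\ \text{ for all }z\in Z. \tag{2.3}$$

*In the first case of Assumption 2.2, $q$ and $\delta$ depend only on $\kappa$ and $\sigma$.*

*Proof.* If $z,\dots,T^nz$ are dependent, their span is invariant, $I-T$ maps it onto itself, and $g_n=0$. Otherwise orthonormalize them to get $x_1,\dots,x_{n+1}$. The number $g_n$ is the distance from $z$ to the span of $y_j=(I-T)x_j$, $j\le n$. Computing the volume spanned by $z,y_1,\dots,y_n$ in two ways gives

$$g_n\operatorname{vol}(y_1,\dots,y_n)=\|z\|\prod_{j=1}^n|\langle Tx_j,x_{j+1}\rangle|.$$

The product is the modulus of the determinant of the triangular matrix $(\langle Tx_j,x_{i+1}\rangle)_{i,j\le n}$, so it is at most $\prod s_j(T)$. Since $(I-T)^{-1}$ maps the $y_j$ to orthonormal vectors, $1\le\operatorname{vol}(y_1,\dots,y_n)\prod s_j((I-T)^{-1})$. This proves (2.2).

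The bound on the inverse holds if $\delta\le1/(2\kappa)$. In the first case choose $q$, and then $\delta$, so that $\prod_{j\le q}2\kappa(\sigma_j+\delta)\le1/2$, and use (2.2). In the second case $P(t)=t\,p(t)^i$ satisfies $\|P(M_0)\|\le1/4$ for large $i$, by the spectral radius formula. Take $q=\deg P$ and use continuity. □

### 2.2. Nonlinear problems and exact linearization.

A perturbed Krylov iteration for a linear problem can often be read as an exact one for a different matrix [8, 18]. To do this for a nonlinear iteration, with a small perturbation, we need the $w_k$ to be uniformly independent after scaling. This follows from the decrease of the $d_k$.

LEMMA 2.2. *Suppose that $F_0,\dots,F_n$ are nonzero and that $d_{k+q}\le d_k/2$ whenever $k+q\le n$. If $y=\sum_{k=0}^na_kw_k$, then*

$$|a_k|\,d_k\le3\tau^{-1}\sqrt q\,\|y\|,\qquad0\le k\le n. \tag{2.4}$$

*Proof.* Let $t_i=-\langle\bar z_{i-1},v_i\rangle$ and $t_i^+=\max(t_i,\tau d_{i-1})$. Then

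$$\bar z_i=\bar z_{i-1}+t_iv_i,\qquad d_i^2=d_{i-1}^2-t_i^2,\qquad w_i=\bar z_{i-1}+t_i^+v_i.$$

Therefore $\langle w_k,v_i\rangle$ equals $-t_i$ for $k<i$, $t_i^+-t_i$ for $k=i$, and zero for $k>i$. With $A_k=a_0+\dots+a_k$ we obtain

$$\langle y,v_i\rangle=(t_i^+-t_i)A_i-t_i^+A_{i-1},\qquad\langle y,\bar z_n\rangle=A_nd_n^2.$$

Since $0\le t_i\le t_i^+\le d_{i-1}$, we have $1-t_i/t_i^+\le1-t_i^2/d_{i-1}^2=d_i^2/d_{i-1}^2$. Hence

$$d_{i-1}^2|A_{i-1}|\le d_i^2|A_i|+\tau^{-1}d_{i-1}|\langle y,v_i\rangle|.$$

Sum over $k<i\le n$. The vectors $v_1,\dots,v_n,\bar z_n/d_n$ are orthonormal, so

$$d_k^2|A_k|\le\tau^{-1}\Big(\sum_{i=k}^nd_i^2\Big)^{1/2}\|y\|\le\tau^{-1}(4q/3)^{1/2}d_k\|y\|.$$

Now use $a_0=A_0$, $a_k=A_k-A_{k-1}$, and $d_k\le d_{k-1}$. □

Let $\varepsilon_k=\|F_k\|$. If the iteration stops at $u^*$, we set $u_k=u^*$ and $d_k=0$ from that index on.

THEOREM 2.3. *Let Assumptions 2.1 and 2.2 hold. There are $\bar\varepsilon>0$ and $C$, depending only on $\kappa,\gamma,\hat\rho,\tau,q,\delta$, with the following property. If $u_0\in\mathcal B(\hat\rho)$ and $\varepsilon_0\le\bar\varepsilon$, then the iterates stay in $\mathcal B(\hat\rho)$ and converge to $u^*$. Moreover, there is a compact operator $K$ on $Z$, which depends on $u_0$, such that $T=M_0+K$ satisfies (2.3) and, for all $n,m\ge0$,*

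$$d_n=g_n(T,z_0),\qquad\varepsilon_{n+1}\le Cd_n,\qquad d_{n+q}\le d_n/2, \tag{2.5}$$

$$\|K\|\le Cd_0^{1/2},\qquad s_{2m+2}(K)\le Cd_m^{1/2}. \tag{2.6}$$

*Proof.* Take $\bar\varepsilon\le1/2$, so that $\varepsilon_0\le d_0\le2\varepsilon_0\le1$. Put $d_{-1}=d_0$, $\Delta_j=\Delta(u_j)$, and $C_1=3\kappa^2(\kappa+1)(1-\tau^2)^{-1/2}$. In the second branch of the algorithm, $\|w_k\|^2\le d_k^2+\tau^2d_{k-1}^2$ and $(1-\tau^2)d_{k-1}^2<d_k^2$. So in both branches

$$\|w_k\|\le(1-\tau^2)^{-1/2}d_k. \tag{2.7}$$

We induct on $n$. The hypothesis is that $u_j\in\mathcal B(\hat\rho)$ and $0<\varepsilon_j\le C_1d_{j-1}$ for $j\le n$, and that $d_{k+q}\le d_k/2$ for $k+q\le n$. It holds for $n=0$ unless $u_0=u^*$. It implies that

$$\sum_{k=m}^nd_k^{1/2}\le4q\,d_m^{1/2}. \tag{2.8}$$

Define

$$R_n=-\sum_{j=0}^n\varepsilon_j^{-3/2}(\Delta_j,0)\otimes(0,\delta_j).$$

By (2.1), term $j$ has norm at most $2\gamma\kappa^2\varepsilon_j^{1/2}\le Cd_{j-1}^{1/2}$. Thus $\|R_n\|\le Cd_0^{1/2}\le1$ if $\bar\varepsilon$ is small.

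For $k\le n$ the coefficients sum to one, so $e_{k+1}=\sum_j\alpha_j^k(Me_j+\Delta_j)$. Since $(M-I)e_j=F_j-\Delta_j$,

$$(M-I)e_{k+1}=M\sum_j\alpha_j^kF_j-\sum_j\alpha_j^k\Delta_j.$$

Equivalently,

$$\big((M-I)e_{k+1},0\big)=(M_0+R_n)w_k. \tag{2.9}$$

By (2.7) and (2.9), $\|e_{n+1}\|\le\kappa(\kappa+1)(1-\tau^2)^{-1/2}d_n$. This is at most $\hat\rho$ if $\bar\varepsilon$ is small, and then (2.1) gives $\varepsilon_{n+1}\le C_1d_n$. It follows that, for $k\le n$,

$$z_{k+1}=(M_0+R_n)w_k+h_{k+1},\qquad h_{k+1}=(\Delta_{k+1},\varepsilon_{k+1}^{3/2}\delta_{k+1}),\qquad\|h_{k+1}\|\le Cd_k^{3/2}. \tag{2.10}$$

Next we absorb the $h_{k+1}$ into the operator. By Lemma 2.2 there are $y_0,\dots,y_n\in Z$ with $\|y_k\|\le C/d_k$, $\langle y_k,w_k\rangle=1$, and $\langle y_k,w_i\rangle=0$ for all other $i\le n$. Let

$$E_n=\sum_{k=0}^nh_{k+1}\otimes y_k,\qquad T_n=M_0+R_n+E_n.$$

Term $k$ of $E_n$ has norm at most $Cd_k^{1/2}$. By (2.8), $\|T_n-M_0\|\le Cd_0^{1/2}\le\delta$ if $\bar\varepsilon$ is small. None of our restrictions on $\bar\varepsilon$ depends on $n$.

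By construction $z_{k+1}=T_nw_k$ for $k\le n$. Since $w_k\in H_k$, induction on $k$ gives

$$H_k\subset\{p(T_n)z_0:p\in\mathcal P_k\},\qquad k\le n+1. \tag{2.11}$$

If $F_k\ne0$, then $H_k$ has dimension $k$. The right side has dimension at most $k$, so the two sets are equal. If $F_{n+1}=0$, both sets contain zero for $k=n+1$. In either case $d_k=g_k(T_n,z_0)$ for $k\le n+1$.

If $n+1\ge q$, then $\bar z_{n+1-q}=p(T_n)z_0$ for some $p\in\mathcal P_{n+1-q}$. Hence, by (2.3),

$$d_{n+1}\le g_q(T_n,\bar z_{n+1-q})\le d_{n+1-q}/2.$$

This completes the induction step. If $F_{n+1}=0$, we stop and take $K=R_n+E_n$.

If the iteration does not stop, (2.4) holds for every $n$ with one constant. Each $y_k$ can then be chosen orthogonal to all $w_i$ with $i\ne k$. The two series converge in norm to compact operators $R$ and $E$, and we take $K=R+E$. Then $z_{k+1}=Tw_k$ for all $k$, and (2.5) follows as before.

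Finally, remove the terms $j\le m$ from the first series and the terms $k<m$ from the second. The removed part has rank at most $2m+1$. By (2.8) the remainder has norm at most $Cd_m^{1/2}$. This proves (2.6). □

Suppose that $\|M\|^2+\tau^2<1$ and $\varepsilon_0$ is small enough that $\|T\|^2+\tau^2<1$. Then induction gives $w_k=\bar z_k$ and $d_{k+1}\le\|z_{k+1}\|\le\|T\|d_k$. So for such contractions the safeguard is never used, and the coefficients are those of (1.2).

Compact perturbations do not spoil the asymptotic factor of GMRES [14]. This gives a rate which does not depend on the inner product.

COROLLARY 2.4. *Under the hypotheses of Theorem 2.3, for every $k\ge1$ and $p\in\mathcal P_k$,*

$$\limsup_{n\to\infty}\|F(u_n)\|^{1/n}\le\max_{t\in\operatorname{spec}M}|p(t)|^{1/k}.$$

*Proof.* Let $\rho>\max_{\operatorname{spec}M}|p|$ and $P(t)=t\,p(t)^i$. The spectral radius of $P(M_0)$ is less than $\kappa\rho^i$, and $P(T)-P(M_0)$ is compact. Hence $|P|>\kappa\rho^i$ at only finitely many points of $\operatorname{spec}T$. None of them is $1$, so some real polynomial $Q$ with $Q(1)=1$ vanishes at all of them.

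The spectral radius of $(QP^l)(T)$ is at most $C(\kappa\rho^i)^l$, with $C$ independent of $l$. By (2.5) and the spectral radius formula,

$$\limsup d_n^{1/n}\le\big(C(\kappa\rho^i)^l\big)^{1/(\deg Q+l(ik+1))}.$$

Let $l\to\infty$, then let $i\to\infty$, and then decrease $\rho$. □

### 2.3. Compact problems.

Fix $\sigma,\kappa,\gamma,\hat\rho,\tau$, and a positive $\varepsilon_0\le\min(\bar\varepsilon,\hat\rho/4)$. Let $\mathcal G$ be the class of all problems $(G,u_0)$, in Hilbert spaces of any dimension, for which Assumption 2.1 holds and

$$s_j(M)\le\sigma_j\ \text{ for all }j,\qquad u_0\in\mathcal B(\hat\rho),\qquad\|F(u_0)\|=\varepsilon_0.$$

Let $N_A(\varepsilon)$ be the largest number of evaluations which the iteration needs, over $\mathcal G$, to produce an iterate with $\|F(u_k)\|\le\varepsilon\varepsilon_0$. We use the notation

$$\lambda_j=-\log\sigma_j,\qquad L(n)=\lambda_1+\dots+\lambda_n,\qquad S_n=1+\sigma_1+\dots+\sigma_n.$$

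Note that $L(n)/n$ is nondecreasing, $S_n=o(n)$, and $\nu(\sigma_n)\to\infty$.

THEOREM 2.5. *Let (1.4) hold. For sufficiently small $\varepsilon$ and $n=\nu(\varepsilon)$,*

$$N_A(\varepsilon)\le n+512\,\nu(\sigma_n)+CS_n/\lambda_n+3=(1+o(1))\,n. \tag{2.12}$$

*If also $\sum\sigma_j<\infty$, then $N_A(\varepsilon)\le n+513\,\nu(\sigma_n)$ for sufficiently small $\varepsilon$.*

*Proof.* All constants and thresholds in this proof are uniform over $\mathcal G$. By (2.5) and (2.6), $\sum_js_j(K)\le C$. Since $s_{2j-1}(T)\le\sigma_j+s_j(K)$, we have $\sum_{j\le n}s_j(T)\le CS_n$. Also,

$$s_j\big((I-T)^{-1}\big)\le1+2\kappa s_j(T),\qquad s_{j+2m+1}(T)\le\sigma_j+Cd_m^{1/2},$$

the first because $(I-T)^{-1}=I+T(I-T)^{-1}$. Insert these bounds in (2.2), and use $s_j(T)\le\exp s_j(T)$ for $j\le2m+1$. For all $k,m\ge0$ this gives

$$d_{k+2m+1}\le d_0\exp(CS_{k+2m+1})\prod_{j=1}^k\big(\sigma_j+Cd_m^{1/2}\big). \tag{2.13}$$

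We first derive a rough rate. Let $\ell_n=\log(d_0/d_n)$. Then $d_n\le e^{-\ell_n}$ and $\ell_n\ge\lfloor n/q\rfloor\log2$. Take $m=n$ and $k=6n-1$ in (2.13). For large $n$,

$$\ell_{8n}\ge\tfrac52n\min(\lambda_n,\ell_n)-Cn\ge n\min(\lambda_n,\ell_n). \tag{2.14}$$

By (1.4), $\nu(\sigma_{8n})\le n/2$ for large $n$, and so $\lambda_{8n}\le L(\nu(\sigma_{8n}))\le n\lambda_n/2$. Therefore

$$\ell_{8n}/\lambda_{8n}\ge2\min(1,\ell_n/\lambda_n).$$

Thus $\ell_n\ge\lambda_n$ whenever $n$ is a large power of $8$. For these $n$, (2.14) gives $\ell_{8n}\ge n\lambda_n\ge L(n)$. By monotonicity,

$$\ell_{64n}\ge L(n)\quad\text{for all large }n. \tag{2.15}$$

Now let $n=\nu(\varepsilon)$ and $m=256\,\nu(\sigma_n)$. For small $\varepsilon$ we have $2m+1\le n$. By (2.15), $\ell_m\ge L(4\nu(\sigma_n))\ge4\lambda_n$, so $d_m^{1/2}\le\sigma_n^2$. Factor $j$ in (2.13) is then at most $\sigma_{\min(j,n)}(1+C\sigma_n)$.

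Take $k=n+i$ with $0\le i\le n$. Since $n\sigma_n\le S_n$ and $S_{3n}\le3S_n$, (2.5) and (2.13) give

$$\varepsilon_{n+i+2m+2}\le\varepsilon\,\varepsilon_0\,\sigma_n^{\,i}\exp(CS_n). \tag{2.16}$$

The choice $i=\lceil CS_n/\lambda_n\rceil$ is at most $n$ for small $\varepsilon$. It proves (2.12), because $u_k$ costs $k$ evaluations. If $\sum\sigma_j<\infty$, then $S_n/\lambda_n\to0$, which gives the last assertion. □

### 2.4. Using other norms.

The optimization in [19] may be done in any norm. The corresponding form of (1.2) is to minimize

$$\Big\|\sum_{j=0}^k\alpha_jF_j\Big\|+\sum_{j=0}^k|\alpha_j|\,\|F_j\|^{3/2}\quad\text{subject to}\quad\sum_{j=0}^k\alpha_j=1. \tag{2.17}$$

For the $\ell^1$ and $\ell^\infty$ norms on $R^N$ this is a linear program. For contractions with rapidly decaying $s_j(M)$, the leading term of the cost bound is the same in every norm. The determinant argument below resembles the one for greedy algorithms in [6].

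THEOREM 2.6. *Let $X$ be a real Banach space and let Assumption 2.1 hold, with $\|M\|<1$ and $s_j(M)\le\sigma_j$. Assume (1.4) and $\lambda_j/\log j\to\infty$. Let $u_{k+1}=\sum_j\alpha_j^kG(u_j)$, where $\alpha^k$ is any minimizer of (2.17). If $u_0$ is sufficiently near $u^*$, the iteration converges and reaches relative residual $\varepsilon$ within $(1+o(1))\nu(\varepsilon)$ evaluations.*

*Proof.* We may assume that the iteration does not terminate. Give $Z=X\oplus\ell^1$ the sum norm, and let $w_k=\bar z_k=\sum_j\alpha_j^kz_j$ and $d_k=\|w_k\|$. The identities in (2.9) and (2.10) still hold, with $(0,\delta_j)$ read as a coordinate functional in $R_n$. Any sum of terms of $R_n$ now has norm at most $C\max_j\varepsilon_j^{1/2}$, the maximum being over those terms.

Let $\hat c=(1+\|M\|)/2$. For small $d_0$, induction with (2.9) and (2.10) shows that $u_{k+1}\in\mathcal B(\hat\rho)$ and

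$$\max(\varepsilon_{k+1},d_{k+1})\le\|z_{k+1}\|\le(\|M\|+Cd_0^{1/2})d_k\le\hat c\,d_k.$$

Let $y=z_k-\sum_{j<k}\beta_jz_j$ and $\beta=\sum\beta_j$. Minimality gives $|\beta|d_{k-1}\le\hat cd_{k-1}+\|y\|$ and $|1-\beta|d_k\le\|y\|$. Hence

$$d_k\le|\beta|d_k+\|y\|\le\hat cd_k+2\|y\|.$$

By the Hahn–Banach theorem there is a functional $\phi_k$ of norm one which vanishes on $z_0,\dots,z_{k-1}$ and has $\phi_k(z_k)\ge(1-\hat c)d_k/2$. The $n\times n$ matrix $B_{ik}=\phi_i(z_k/d_{k-1})$ is triangular, its entries have modulus at most one, and $d_n/d_0\le C^n|\det B|$.

Approximate $M$ by an operator of rank less than $j$. Adjoin to its range the vectors $(\Delta_0,0),\dots,(\Delta_m,0)$ and $h_1,\dots,h_m$. By (2.10), every $z_k/d_{k-1}$ is within $\sigma_j+Cd_m^{1/2}$ of the resulting space, whose dimension is at most $j+2m$. Therefore

$$s_{j+2m+1}(B)\le n(\sigma_j+Cd_m^{1/2}),\qquad s_1(B)\le n.$$

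This proves (2.13) with the exponential replaced by $(Cn)^n$, where $n=k+2m+1$.

The term $Cn$ in (2.14) becomes $Cn\log n$. It is still absorbed, since $\min(\lambda_n,\ell_n)/\log n\to\infty$. Thus (2.15) holds, and (2.16) holds with $n\log n$ in place of $S_n$. Take $i=\lceil Cn\log n/\lambda_n\rceil=o(n)$. □

## 3. Lower bounds.

In this section $X=\ell^2$ and $u_0=0$. A *call* returns either $G(u)$ or a product $G'(u)v$, for vectors chosen by the method. Let $N_*(\varepsilon)$ be the least number of calls with which some deterministic method finds, for every such problem in $\mathcal G$, a point $\hat u$ with $\|F(\hat u)\|\le\varepsilon\varepsilon_0$. The method may know $\varepsilon$ and all parameters of the class.

The maps we construct are global contractions with constant $3/4$, and they have $\|M\|\le1/2$. In particular $\|F(u)\|\ge\|e\|/4$ everywhere, so $u_0\in\mathcal B(\hat\rho)$.

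### 3.1. Arbitrary methods.

We choose the problem while the method runs, as is done for linear equations in [13]. The new ingredient is a second linear problem, hidden in a small ball and acting on directions which the method has already explored.

THEOREM 3.1. *For every positive sequence $\sigma_j\downarrow0$, all sufficiently small $\varepsilon$, and $n=\nu(\varepsilon)$,*

$$N_*(\varepsilon)\ge n+\nu(\sigma_{\lfloor n/2\rfloor})/100.$$

*Proof.* Fix $j_0$ such that $\sigma'_j=\sigma_{j+j_0}\le1/2$ for all $j\ge1$. Set

$$m=\nu(\sigma_{\lfloor n/2\rfloor}),\quad\lambda=\lambda_{\lfloor n/2\rfloor},\quad J=\lfloor m/8\rfloor,\quad t=\lfloor J/3\rfloor,\quad k=n+\lfloor t/4\rfloor.$$

These all tend to infinity as $\varepsilon\to0$. For small $\varepsilon$ we have $m\le n/2$ and $k\ge n+m/100$. We show that $k$ calls are not enough. The output $\hat u$ will be treated as call $k+1$.

*The first $J$ calls.* Choose a unit vector $v_1$. At call $j\le J$ choose a unit vector $v_{j+1}$ orthogonal to $v_1,\dots,v_j$ and to every vector submitted so far. Answer according to

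$$G_1(u)=\varepsilon_0v_1+M_1u,\qquad M_1=\sum_{j=1}^J\tfrac12\sigma'_j\,v_{j+1}\otimes v_j.$$

The answer to call $j$ involves only $v_1,\dots,v_{j+1}$. The fixed point $\bar u$ of $G_1$ has component

$$\rho=\varepsilon_02^{-J}\sigma'_1\cdots\sigma'_J$$

along $v_{J+1}$. So the origin and the first $J$ points are at distance at least $\rho$ from $\bar u$.

*The remaining calls.* Let $V=\operatorname{span}(v_1,\dots,v_J)$ and $l=k+1-J$. Choose a unit vector $x_1\in V$. At call $J+i$, $1\le i\le l$, choose a unit vector $x_{i+1}$ orthogonal to $x_1,\dots,x_i$ and to the vectors $u-\bar u$ and $v$ from calls $J+1,\dots,J+i$.

- If $i<t$, take $x_{i+1}\in V$. This is possible because there are at most $3i<J$ constraints.
- If $i\ge t$, take $x_{i+1}$ orthogonal also to $v_1,\dots,v_{J+1}$ and to the vectors of the first $J$ calls.

Let $\theta\in(0,1/2]$ be a small constant. Put $c_i=\theta\rho$ for $i\le t$ and $c_{t+j}=\sigma'_{J+j}$ for $j\ge1$, and define

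$$W=\sum_{i\le t}c_i\,x_{i+1}\otimes x_i,\qquad M_2=\sum_{t<i\le l}c_i\,x_{i+1}\otimes x_i.$$

Let $\chi$ be smooth, equal to one on $[0,1/4]$ and zero on $[1,\infty)$. Answer according to

$$G(u)=G_1(u)+M_2u+\chi\Big(\frac{\|u-\bar u\|^2}{\rho^2}\Big)(I-M_1)\big(W(u-\bar u)+\theta\rho^2x_1\big). \tag{3.1}$$

This map reproduces the first $J$ answers, and $\|F(0)\|=\varepsilon_0$. Since $M_2\bar u=0$, the answer to call $J+i$ involves $x_1,\dots,x_{i+1}$ but no later $x_j$. Thus all answers are consistent with (3.1).

*The problem is in $\mathcal G$.* The first and second derivatives of the last term of (3.1) are bounded by $C\theta\rho$ and $C\theta$, where $C$ depends only on $\chi$. Also $\|M_1+M_2\|\le1/2$. Fix $\theta$ so that $\|G'\|\le3/4$ and $\|G''\|\le\gamma$.

Since $M_1M_2=0$, for $\|x\|\le\rho/2$ we have

$$F(\bar u+x)=(I-M_1)\big((W+M_2)x+\theta\rho^2x_1-x\big).$$

Therefore

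$$u^*=\bar u+\theta\rho^2\sum_{i=0}^lc_1\cdots c_i\,x_{i+1}, \tag{3.2}$$

and this point is indeed within $\rho/4$ of $\bar u$.

The Jacobian at $u^*$ is the sum of $M_1+(I-M_1)W$ and $M_2$. The first operator vanishes on $V^\perp$, the second vanishes on $V$, and their ranges are orthogonal. So the nonzero singular values of the sum are those of the two parts together. For the first part they are at most $\sigma'_j/2+2\theta\rho\le\sigma'_j$, $j\le J$. For the second they are among the $\sigma'_j$ with $j>J$. Hence $s_j(G'(u^*))\le\sigma'_j\le\sigma_j$ for all $j$.

*The output is not accurate enough.* Since $\hat u-\bar u\perp x_{l+1}$, (3.2) gives

$$\|F(\hat u)\|\ge\tfrac14\theta\rho^2c_1\cdots c_l=\tfrac14\varepsilon_02^{-J}(\theta\rho)^{t+1}\sigma'_1\cdots\sigma'_{k+1-t}. \tag{3.3}$$

For small $\varepsilon$ we have $J+j_0\le(m-1)/6$. Since $L(m-1)<\lambda$, it follows that $L(J+j_0)\le\lambda/6$. Using $\sigma'_j\le1/2$, we get

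$$-\log(\theta\rho)\le2L(J+j_0)+C\le\lambda/2.$$

Next, $\sigma_1\cdots\sigma_{n-1}>\varepsilon$. The product $\sigma'_1\cdots\sigma'_{k+1-t}$ omits the first $j_0$ of these factors and at least $3t/4-j_0-2$ of the last ones. Each of the latter is at most $e^{-\lambda}$. So (3.3) yields

$$\frac{\|F(\hat u)\|}{\varepsilon\varepsilon_0}\ge c\,2^{-J}\exp\big(\lambda(t/4-j_0-3)\big)$$

with $c>0$ independent of $\varepsilon$. The right side tends to infinity because $J\le3t+2$. □

COROLLARY 3.2. *$N_*(\varepsilon)/\nu(\varepsilon)\to1$ as $\varepsilon\to0$ if and only if (1.4) holds, and in that case $N_A(\varepsilon)/N_*(\varepsilon)\to1$. With $n=\nu(\varepsilon)$, both $N_*$ and $N_A$ are*

$$n+\Theta\big(n^{a/(1+a)}\big)\quad\text{if }\sigma_j=e^{-\beta j^a},\ a,\beta>0,$$

$$n+\Theta(\log n/\log\log n)\quad\text{if }\sigma_j=j^{-p},\ p>1.$$

*Proof.* Combine Theorems 2.5 and 3.1 with $N_*\le N_A$, noting that $\nu(\varepsilon)$ takes every large integer value. In the two examples $L(n)\sim\beta n^{1+a}/(1+a)$ and $L(n)\sim pn\log n$. Hence $\nu(\sigma_n)$ and $\nu(\sigma_{\lfloor n/2\rfloor})$ both have the stated order. □

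### 3.2. Newton–Krylov methods.

Fix $\bar\eta\in(0,1)$. By a *Newton–Krylov method* we mean an inexact Newton iteration [5] with

$$u_{k+1}-u_k\in\operatorname{span}\{F'(u_k)^iF(u_k):0\le i<n_k\}, \tag{3.4}$$

$$\|r_k\|\le\bar\eta\|F(u_k)\|,\qquad r_k=F(u_k)+F'(u_k)(u_{k+1}-u_k). \tag{3.5}$$

The dimension $n_k$ and the step may be any deterministic functions of $\varepsilon$ and of $F(u_i)$ and $F'(u_i)$, $i\le k$. This allows any Krylov solver and any adaptive forcing terms up to $\bar\eta$. It excludes recycled subspaces and updated preconditioners. We charge only $n_k$ calls for step $k$, so $u_k$ costs $N_k=n_0+\dots+n_{k-1}$. Let $N_{NK}(\varepsilon)$ be the least worst-case cost over $\mathcal G$ among these methods.

THEOREM 3.3. *Suppose that $a>0$ and that $\lambda_j/j^a$ is eventually nondecreasing. Then*

$$\liminf_{\varepsilon\to0}\frac{N_{NK}(\varepsilon)}{\nu(\varepsilon)}\ge\big(1-2^{-1/a}\big)^{-a/(1+a)}. \tag{3.6}$$

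*If a method does not depend on $\varepsilon$ and enforces $\|r_k\|=O(\|F(u_k)\|^2)$, then there is a problem in $\mathcal G$ on which its cost is at least*

$$\Big(\frac1{2^{1/(1+a)}-1}-o(1)\Big)\nu(\varepsilon). \tag{3.7}$$

For $a=1$ the two constants are $\sqrt2$ and $1+\sqrt2$.

*Proof.* We build a problem whose nonlinearity puts a second-order error into every eigendirection after each step. Let

$$\tilde\sigma_j=\min(\sigma_j,1),\qquad\mu_j=\tilde\sigma_j(1+1/j)/4,\qquad M=\operatorname{diag}(\mu_j),\qquad A=I-M.$$

Fix $\bar\eta<\eta_0<\eta_1<\eta_2<1$. Take $\theta>0$ so small that $\theta\le\eta_0-\bar\eta$ and

$$\zeta=\theta/(1-\eta_0^2)<\min(\eta_1-\eta_0,\,1-\eta_2).$$

Choose $b_0$ of norm $\varepsilon_0$. At step $k$ give the method the residual $f_k=b_k-Au_k$ and the Jacobian $-A$, and write $\varepsilon_k=\|f_k\|$. By (3.4), $r_k=p_k(M)f_k$ for some $p_k\in\mathcal P_{n_k}$. Let $\xi_k$ have components $\pm\theta\varepsilon_k^2/(2j)$, $j\ge1$, with the same signs as the components of $r_k$. Set $b_{k+1}=b_k+\xi_k$. Then $f_{k+1}=r_k+\xi_k$, and

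$$|(f_{k+1})_j|=|p_k(\mu_j)|\,|(f_k)_j|+\theta\varepsilon_k^2/(2j). \tag{3.8}$$

Since $\|\xi_k\|\le\theta\varepsilon_k^2$, we have $0<\varepsilon_{k+1}\le\eta_0\varepsilon_k$ and $\sum_{i\ge k}\|\xi_i\|\le\zeta\varepsilon_k$.

*These data come from one problem in $\mathcal G$.* Let $\chi$ be smooth, equal to one on $[0,\eta_1^2]$ and zero on $[\eta_2^2,\infty)$. Define

$$G(u)=Mu+b_0+\sum_{k\ge0}\chi\big(\|b_k-Au\|^2/\varepsilon_k^2\big)\,\xi_k.$$

The vector $b_k-Au_i=f_i+b_k-b_i$ has norm at most $(\eta_0+\zeta)\varepsilon_k$ for $k<i$, and at least $(1-\zeta)\varepsilon_i$ for $k\ge i$. Hence $G(u)=Mu+b_i$ near $u_i$, as required. Similarly, $u^*=A^{-1}\lim b_k$ satisfies $\|b_k-Au^*\|\le\zeta\varepsilon_k$ for all $k$, so it is a fixed point.

The first and second derivatives of term $k$ are bounded by $C\theta\varepsilon_k$ and $C\theta$. They vanish outside the shell $\eta_1\varepsilon_k\le\|b_k-Au\|\le\eta_2\varepsilon_k$. These shells are disjoint, because $i>k$ and $\|b_i-Au\|\le\varepsilon_i$ imply $\|b_k-Au\|\le(\eta_0+\zeta)\varepsilon_k$. Thus the series and its derivative converge uniformly, $G'(u^*)=M$, and $G'$ has Lipschitz constant at most $C\theta$. Here $C$ depends only on $\chi$. So we may fix $\theta$ in advance such that this constant is at most $\gamma$ and $\|G'\|\le3/4$.

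*The basic inequality.* Let $P\in\mathcal P_n$. For $i<j\le n+1$ we have $\mu_i-\mu_j\ge\tilde\sigma_i/(2n+2)^2$. Hence, for each $j\le n+1$,

$$\prod_{i\le n+1,\ i\ne j}|\mu_j-\mu_i|\ge(2n+2)^{-2n}\tilde\sigma_1\cdots\tilde\sigma_n.$$

Lagrange interpolation at $\mu_1,\dots,\mu_{n+1}$, evaluated at $1$, now gives

$$\max_{j\le n+1}|P(\mu_j)|\ge\frac{\tilde\sigma_1\cdots\tilde\sigma_n}{(n+1)(2n+2)^{2n}}.$$

For $i<k$, (3.8) shows that $|(f_k)_j|\ge|P(\mu_j)|\theta\varepsilon_i^2/(2j)$ with $P=p_{i+1}\cdots p_{k-1}$. Writing $\ell_k=-\log\varepsilon_k$ for the rest of this proof, we obtain

$$\ell_k\le2\ell_i+\Lambda(N_k-N_{i+1}),\qquad0\le i<k, \tag{3.9}$$

where

$$\Lambda(n)=\sum_{j\le n}\max(\lambda_j,0)+(2n+2)\log(2n+2)-\log\theta.$$

Extend $L$ and $\Lambda$ to real arguments by rounding down. Our hypothesis implies $\Lambda(x)\sim L(x)$. Comparing $\lambda_j$ with $\lambda_i(j/i)^a$ on either side of $i=\lfloor tx\rfloor$ also gives

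$$\limsup_{x\to\infty}L(tx)/L(x)\le t^{1+a},\qquad0<t<1. \tag{3.10}$$

*Arbitrary forcing terms.* Let $\Psi(x)$ be the supremum of $\ell_k$ over all methods, each run on its own problem, and over all $k$ with $N_k\le x$. By (3.9), $0<\Psi(x)\le2\ell_0+\Lambda(x)$.

Put $t=2^{-1/a}$, so that $2t^{1+a}=t$. If $N_k\le tx$, then $\ell_k\le\Psi(tx)$. If $tx<N_k\le x$, apply (3.9) with the index $i$ for which $N_i\le tx<N_{i+1}$. Together these give

$$\Psi(x)\le2\Psi(tx)+\Lambda((1-t)x).$$

Choose $c$ with $(1-t)^{a/(1+a)}<c<1$, and let $\psi(x)=\Psi(x)/L(cx)$ for large $x$. Since $1-t<c$, (3.10) gives

$$\psi(x)\le(t+o(1))\,\psi(tx)+\big((1-t)/c\big)^{1+a}+o(1).$$

Because $t<1$ and $\psi$ is locally bounded, $\psi$ is bounded and

$$\limsup_{x\to\infty}\psi(x)\le(1-t)^a/c^{1+a}<1.$$

If $\varepsilon_k\le\varepsilon\varepsilon_0$ and $\varepsilon$ is small, then $N_k$ is large and $-\log\varepsilon\le\Psi(N_k)\le L(cN_k)$. This means that $cN_k\ge\nu(\varepsilon)$, and (3.6) follows.

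*Quadratic convergence.* Under the additional hypothesis, (3.8) gives $\ell_{k+1}=2\ell_k+O(1)$. Since $\ell_k\to\infty$, (3.9) implies that, for each fixed $i\ge1$,

$$\Lambda(n_{k-i})\ge\ell_{k-i+1}-2\ell_{k-i-1}=(2^{-i}+o(1))\,\ell_k.$$

If $\varepsilon_k\le\varepsilon\varepsilon_0$, then $\ell_k>L(\nu(\varepsilon)-1)$. By (3.10),

$$n_{k-i}\ge\big(2^{-i/(1+a)}-o(1)\big)\nu(\varepsilon).$$

Sum over $1\le i\le i_0$, let $\varepsilon\to0$, and then let $i_0\to\infty$. This proves (3.7). □

COROLLARY 3.4. *If $\sigma_j=e^{-\beta j}$ with $\beta>0$, then $\liminf_{\varepsilon\to0}N_{NK}/N_A\ge\sqrt2$. If $\lambda_j=\exp((\log j)^{3/2})$, then $N_{NK}/N_A\to\infty$.*

*Proof.* The first claim follows from Theorems 2.5 and 3.3. For the second, fix $c\in(0,1)$ and let $i=\lceil cn\rceil$. Then $L(2i)\ge i\lambda_i$, and

$$\log(i\lambda_i/\lambda_n)\ge\log(cn)-\tfrac32(\log n)^{1/2}\log(1/c)\to\infty.$$

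So $\nu(\sigma_n)\le2i$ for large $n$. Thus (1.4) holds and $N_A\sim\nu$. On the other hand, Theorem 3.3 applies for every $a>0$, and the right side of (3.6) tends to infinity with $a$. □

## 4. The H-equation.

We check our assumptions for the continuous form of the test problem in [19],

$$G(H)=(1-\mathcal LH)^{-1},\qquad(\mathcal LH)(\mu)=\frac\omega2\int_0^1\frac{\mu}{\mu+y}H(y)\,dy,$$

with $0<\omega<1$ and $X=L^2[0,1]$. We use two facts recalled in [19, section 3.2]. The solution satisfies $1\le H^*\le3$, and the spectral radius of $G'(H^*)$ on $C[0,1]$ is at most $1-\sqrt{1-\omega}$.

The operator $\mathcal L$ is bounded from $L^2$ to $C[0,1]$, and $1-\mathcal LH^*\ge1/3$. So $G$ has bounded second derivative in an $L^2$ ball about $H^*$, and $M=(H^*)^2\mathcal L$. This operator is compact. Its eigenfunctions for nonzero eigenvalues are continuous, so $1$ is not an eigenvalue. Thus Assumption 2.1 holds.

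The kernel $\mu/(\mu+y)$ is analytic in $\mu$ and bounded by one for $\operatorname{Re}\mu>0$. On each interval $2^{-i-1}\le\mu\le2^{-i}$, $0\le i<l$, replace it by the first $l$ terms of its Taylor series in $\mu$ at the midpoint. By Cauchy's estimate the error is at most $\frac32\,3^{-l}$. For $\mu<2^{-l}$ replace it by zero. The result has rank at most $l^2$, and the error in the Hilbert–Schmidt norm is $O(2^{-l/2})$. Therefore

$$s_j(M)\le C\,2^{-\sqrt j/2}.$$

For this sequence $\nu(\sigma_n)=O(n^{1/3})$, and Theorem 2.5 applies. From every initial iterate sufficiently near $H^*$, the iteration reaches relative residual $\varepsilon$ with $O(\log^{2/3}(1/\varepsilon))$ evaluations. This is true for every $\omega<1$, whether or not $G$ is a contraction in $L^2$.

This is an asymptotic statement about the regularized full-memory iteration. It does not predict the particular counts in [19], and the worst-case bounds of section 3 are not assertions about this one equation.

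## 5. Conclusions.

Near a nonsingular solution, and under Assumption 2.2, the least squares residuals of regularized full-memory Anderson acceleration are those of GMRES for a compact perturbation of the Jacobian. For classes of compact problems, the optimal deterministic worst-case cost is asymptotic to $\nu(\varepsilon)$ exactly when (1.4) holds, and the Anderson iteration then attains it. For stretched exponential and summable power decay it also attains the order of the second term. Under the hypothesis of Theorem 3.3, Newton–Krylov methods without recycling cannot attain $\nu(\varepsilon)$ asymptotically, and on some classes they are slower than the Anderson iteration by an unbounded factor.
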